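# Loading Neural Networks Better Than Chance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judd proved that it is NP-hard to load 67% of a task into a given network using arbitrary Boolean node functions, even if AND and OR nodes can load all of it. We determine how much of such a task can be loaded, and we also let the learner widen every edge from 2 values to $q$.

For a binary tree with $m$ items and one output, a constant answer retrieves at least $m/2$ items. We show that exceeding $m/2+q\,m^{1/2+\varepsilon}$ is NP-hard under randomized reductions, for all $q$ at once and on trees with at most $m^\varepsilon$ nodes. An algorithm matches the second term on these trees up to a factor $m^{O(\varepsilon)}$. Efficiently attainable accuracy therefore rises from 50% to nearly 100% at about $\frac12\log m$ bits per edge. For shallow networks and fixed $q$, deterministic reductions show that it is NP-hard to get more than $1/2+\varepsilon$ of the response bits, or to retrieve $q+1$ items. Both bounds are optimal.

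## 1 Introduction

In the loading problem we are given the wiring of a feed-forward network and a list of stimulus/response pairs. We must choose node functions that reproduce the list. The main theorem of Judd [Jud88] says that this is NP-complete for depth 2, fan-in 3, two stimulus bits and a monotonic task of three items. It remains so when AND and OR nodes are promised to suffice, all Boolean functions are allowed, and only 67% of the items are demanded.

On three items, however, 67% means all of them. The theorem does not say whether an efficient learner can always get two thirds of a task, or do appreciably better than guessing. Nor does it say whether the difficulty survives when nodes may send more than one bit.

We answer these questions with upper and lower bounds. Our main result, Theorem 1, concerns a single output, where guessing already scores 50%. It replaces 67% by a fraction $1/2+q\,m^{-1/2+\varepsilon}$, for arbitrary node functions on $q$-valued edges. Theorem 2 shows that the exponents of both $q$ and $m$ are right. Theorems 3 and 4 give optimal bounds for networks of constant depth, and Judd's hardness result is the smallest case of Theorem 4.

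## 2 Relationship to Earlier Work

Most later hardness results fix the kind of node. Blum and Rivest [BR92] treated three threshold nodes. Bartlett and Ben-David [BB99] and DasGupta and Hammer [DH05] showed that small error rates are hard to achieve in threshold and sigmoid networks. Khot and Saket [KS11] reached accuracy $1/2+\varepsilon$, for constant $\varepsilon$, when an intersection of two halfspaces is fitted by any function of constantly many halfspaces. In those networks a first-layer node sees the whole stimulus, so with arbitrary node functions it could memorize the task. For Boolean networks with given wiring, Akutsu, Tamura and Horimoto [ATH09] showed that exact fitting remains NP-complete on trees. We know of no earlier tight approximation bound for Judd's problem.

The closest work in method is Hirahara's [Hir22]; see also [HN26]. He combines a PCP with secret sharing to show that it is NP-hard to find a short program with even a tiny advantage over guessing. We take from him the idea of hiding the response behind keys that belong to the labels of a PCP. His hypotheses are limited in description length, and may exceed the target's by a subpolynomial factor. Ours are limited by what can cross an edge, and their tables may exceed the target's by any fixed polynomial factor.

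Our other tools are also known. We use hardness theorems for label cover [Raz98, DS14] and hypergraph coloring [DRS05, GL18], the decomposition of a source into dense parts [GLM+16], and leftover hashing [ILL89]. The link between coloring and limited communication goes back to [Wit76]. Our algorithm uses a tree of count sketches, as in [AKK+20]. Its $\sqrt m$ baseline parallels the advantage over a random assignment for linear equations [HV04].

## 3 A Formalization of Approximate Loading

We follow the terminology of [Jud88]. Logarithms are to base 2.

### 3.1 The Learning Protocol

An *item* consists of a binary *stimulus* $x$ and a binary *response* $\rho(x)$. A *task* is a set of $m$ items with distinct stimuli. It is *monotonic* if $x\le y$ implies $\rho(x)\le\rho(y)$, coordinatewise. Judd permits "don't care" bits in responses. Our tasks have none.

### 3.2 Network Architecture

An *architecture* is a directed acyclic graph whose vertices are called *posts*. The *input posts* hold the stimulus bits. The other $n$ posts are *nodes*, and some nodes are *outputs*. The *depth* is the largest number of nodes on a path.

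A *tree* is an architecture with one output in which every node has fan-in 2 and every post except the output has fan-out 1. In particular, each stimulus bit is read once.

### 3.3 Node Functions

For $q\ge2$, a *$q$-valued configuration* gives each node of fan-in $k$ an arbitrary function
$$\{0,\dots,q-1\}^k\to\{0,\dots,q-1\}.$$
Stimuli and responses stay binary. The case $q=2$ is Judd's. Larger $q$ covers every kind of node whose signal has at most $\log q$ bits, whatever it does internally.

An item is *retrieved* if every output equals its response bit. A task is *performable* if some configuration made only of Boolean AND and OR nodes retrieves all its items.

### 3.4 The Computational Problem

**Instance:** An architecture and a task, promised to be performable.

**Question:** Find a $q$-valued configuration that reaches a required score.

When we call this *NP-hard*, we mean that there is a polynomial-time reduction from SAT with two properties. A satisfiable formula yields a performable task. An unsatisfiable formula yields a task on which no permitted configuration reaches the score. A *randomized* reduction must have the first property always and the second with probability at least $2/3$. It excludes efficient algorithms unless NP = RP.

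## 4 Complexity Results

**Theorem 1** *For every $0<\varepsilon<1/2$, loading is NP-hard under randomized reductions even when*

- *the architecture is a tree of depth $O(\log m)$ with $n\le m^\varepsilon$ nodes,*
- *the task is monotonic,*
- *the task is performable with AND and OR, but the learner may choose any $q\ge2$ and any $q$-valued configuration, and*
- *the number of items retrieved need only exceed $m/2+q\,m^{1/2+\varepsilon}$.*

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that little more can be hard.

**Theorem 2** *Let a performable task on an architecture with one output be given.*

*(a) A Boolean configuration retrieving at least $m/2+\sqrt m/2$ items can be found in deterministic polynomial time.*

*(b) If the architecture is a tree, a randomized algorithm, running in time polynomial in $q$ and the instance size, finds a $q$-valued configuration that in expectation retrieves*
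$$\frac m2+\Omega\!\left(\min\left\{m,\ \frac{q\sqrt m}{n^2}\right\}\right)$$
*items. The expected fraction of items it misses is $O(n^4m/q^2)$.*

Consider trees with $n\le m^\varepsilon$. If $q\le m^{1/2-2\varepsilon}$, accuracy above $1/2+m^{-\varepsilon}$ is hard. If $q\ge m^{1/2+3\varepsilon}$, accuracy $1-O(m^{-2\varepsilon})$ is easy. For Boolean nodes, part (a) shows that the exponent $1/2$ is optimal over all single-output architectures, of any size.

For constant parameters the reduction needs no randomness. It can also be made shallow. This requires many outputs, since one output of bounded depth and fan-in depends on only boundedly many nodes.

**Theorem 3** *Fix $q\ge2$ and $\varepsilon>0$. For monotonic tasks, it is NP-hard to find a $q$-valued configuration that gets more than a fraction $1/2+\varepsilon$ of all response bits right. This holds*

*(a) for trees of depth $O(\log m)$, and*

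*(b) for architectures of fan-in 2 in which the depth, the number of stimulus bits and the number of items are bounded by constants.*

Constant outputs get half of the bits, so the bound is optimal. The proof is in Appendix A. Finally, we count whole items in shallow networks, as Judd does.

**Theorem 4** *Fix $m>q\ge2$. Any $q$ items of a performable task can be loaded by a $q$-valued configuration in polynomial time. Retrieving $q+1$ items of a monotonic task of $m$ items is NP-hard*

*(a) for $q=2$, with depth 2, fan-in 3 and $m-1$ stimulus bits, and*

*(b) for every $q$, with depth 4, fan-in $2\lceil\log m\rceil$ and $\lceil\log m\rceil+1$ stimulus bits.*

Part (a) with $m=3$ is Judd's hardness result with all of its restrictions. Larger $m$ replaces 67% by any positive percentage. The proof, a short deduction from hypergraph coloring, is in Appendix C.

## 5 Conclusions

Knowing that a network can perform a task perfectly is of little help to a learner confined to narrow edges. With one Boolean output, the worst-case advantage is essentially that of a well-chosen parity. With many outputs, the learner cannot be sure of more items than one edge can name. Wider edges do eventually help, and on small trees the width needed is about half the $\log m$ bits that suffice to name every item.

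Two questions remain open. We do not know a deterministic reduction with the parameters of Theorem 1. We also do not know whether Theorem 2(b) extends from trees to all single-output architectures.

## Appendix A. Proofs of Theorems 1 and 3

**Definition** A *label cover instance* consists of a bipartite multigraph $(U,U',E)$, a label set $[L]$, and a partial map $\pi_e:[L]\to[L]$ for each edge. A labeling $\alpha$ satisfies $e=(u,u')$ if $\pi_e(\alpha(u))=\alpha(u')$. The *value* $\mathrm{val}$ is the largest fraction of edges that a labeling satisfies.

We use two published results.

**Fact 1** [DS14, Corollary 1.4] *For every constant $c>0$, given an instance of size $M$ with $L\le M$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log M)^{-c}$.*

**Fact 2** [ALM+98, Raz98] *There is a constant $\theta<1$ such that, for every fixed $k$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\theta^k$ on instances with $L=7^k$, total maps $\pi_e$ and no parallel edges.*

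### A.1 Hiding One Bit

Fix an instance and an integer $\lambda$ such that $\gamma:=\sqrt L\,2^{-\lambda/4}\le1$.

**Definition** A *round* consists of the following independent, uniform choices: an edge $e=(u,u')$, a secret bit $b$, and four arrays $X,R,X',R'\in(\mathbb F_2^\lambda)^L$. Put
$$P_i=\langle R_i,X_i\rangle,\qquad P'_j=\langle R'_j,X'_j\rangle,\qquad C_i=b\oplus P_i\oplus P'_{\pi_e(i)},$$
with $C_i=0$ where $\pi_e(i)$ is undefined.

Given $R,R'$ and $C$, a matching pair of keys $X_i,X'_{\pi_e(i)}$ reveals $b$. We first show that a short summary of $X$ is worth no more than a short list of keys.

**Lemma 1** *Let $f$ be a function on $(\mathbb F_2^\lambda)^L$ with at most $2^{h\lambda}$ values. All but a fraction $2^{-\lambda}$ of its domain can be partitioned into cells, each with a list $I\subseteq[L]$ of size at most $2h+2$, such that*

- *$f(X)$ and $X_I$ are constant on the cell, and*
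- *for $X$ uniform in the cell and $R$ independent and uniform, $(R,(P_i)_{i\notin I})$ is within statistical distance $\gamma$ of uniform.*

*Proof.* Treat each fiber of $f$ separately. Let $G$ be the part of it not yet assigned to a cell, and repeat the following while $|G|\ge2^{\lambda(L-h-1)}$. Choose a maximal set $I$ for which some value of $X_I$ occurs on at least a fraction $2^{-\lambda|I|/2}$ of $G$. Such a set exists because the empty set has this property. Remove the points with that value, and make them a cell $\Omega$.

Over all fibers, at most $2^{\lambda(L-1)}$ points are left. Moreover,
$$2^{\lambda(L-|I|)}\ge|\Omega|\ge2^{\lambda(L-h-1-|I|/2)},$$
so $|I|\le2h+2$.

Let $K$ be nonempty and disjoint from $I$. By maximality, each value of $X_K$ has probability at most $2^{-\lambda|K|/2}$ in $\Omega$. Put
$$\phi_K(R)=\mathbb E_{X\in\Omega}(-1)^{\sum_{i\in K}P_i}.$$
Then $\mathbb E_R\,\phi_K^2$ is the probability that two independent points of $\Omega$ agree on $K$, which is at most $2^{-\lambda|K|/2}$. By Cauchy–Schwarz and Parseval, the distance from uniform is at most
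$$\tfrac12\Big(\sum_K\mathbb E_R\,\phi_K^2\Big)^{1/2}\le\tfrac12\big((1+2^{-\lambda/2})^L-1\big)^{1/2}\le\tfrac12\big(\exp(\gamma^2)-1\big)^{1/2}\le\gamma.\qquad\square$$

**Lemma 2** *For each vertex $v\in U\cup U'$, let $f_v$ be a function with at most $2^{h\lambda}$ values. Define the view of a round as $Y=(e,R,R',C,f_u(X),f_{u'}(X'))$. Then*
$$\mathbb E\,\big|\,\mathbb E[(-1)^b\mid Y]\,\big|\le(2h+2)^2\,\mathrm{val}+6\gamma.$$

*Proof.* It suffices to bound $\mathbb E[(-1)^bD(Y)]$ for every function $D$ with values $\pm1$.

Apply Lemma 1 to each $f_v$. A choice of $X,X'$ now gives every vertex a list, which we take to be empty if the relevant point lies in no cell. Write $I,I'$ for the lists of $u,u'$. Labeling each vertex at random from its list satisfies any edge with $\pi_e(I)\cap I'\ne\emptyset$ with probability at least $(2h+2)^{-2}$. Since $e$ is independent of $X,X'$,
$$\Pr[\pi_e(I)\cap I'\neq\emptyset]\le(2h+2)^2\,\mathrm{val}.$$
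The probability that $X$ lies in no cell of $f_u$, or $X'$ in no cell of $f_{u'}$, is at most $2\cdot2^{-\lambda}\le2\gamma$.

In the remaining case, condition on $e$ and on two cells with $\pi_e(I)\cap I'=\emptyset$. Then $X,X'$ are independent and uniform in their cells, and $f_u(X),f_{u'}(X')$ are constant. The bits $P_I$ and $P'_{I'}$ are functions of $R$ and $R'$. Replace all other bits of $P,P'$ by fresh uniform bits. By Lemma 1 this moves the joint distribution by at most $2\gamma$, and so changes the expectation by at most $4\gamma$.

Now flip $b$, flip $P'_j$ for every $j\in\pi_e(I)$, and flip $P_i$ whenever $\pi_e(i)$ is defined and lies outside $\pi_e(I)$. Apart from $b$, only fresh bits are flipped, so the distribution is preserved. Whenever $\pi_e(i)$ is defined, exactly two of the three terms of $C_i$ change. Thus $Y$ is unchanged while $(-1)^b$ changes sign, and the expectation is zero. $\square$

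### A.2 The Tree

**Definition** A *selector* on posts $z_1,\dots,z_k$ has $k$ first-layer nodes. The $i$th reads $z_i$ and an input post that is 0 in every stimulus. These nodes feed a balanced binary tree. If the first-layer nodes indexed by a set $J$ are OR, the others are AND, and all higher nodes are OR, the selector emits $\bigvee_{i\in J}z_i$.

Let $Z=(Z_1,\dots,Z_L)$ be an array of bits determined by a round. A *left selector for $Z$* is a selector on $|U|L$ new input posts, with its own zero posts. The post indexed by $(v,i)$ holds $Z_i$ if $v=u$ and holds 0 otherwise. For a labeling $\alpha$, the choice $J=\{(v,\alpha(v)):v\in U\}$ makes it emit $Z_{\alpha(u)}$ in every round. Right selectors are defined in the same way from $U'$.

We use left selectors for $C$ and for each of the $\lambda$ coordinates of $X$ and $R$. We use right selectors for the coordinates of $X'$ and $R'$. We also use selectors for the complements of all these arrays.

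An item is made from $t$ independent rounds, and its response is the parity of their secrets. If $\alpha$ satisfies every edge, then in each round
$$b=C_{\alpha(u)}\oplus\bigoplus_{k=1}^{\lambda}R_{\alpha(u),k}X_{\alpha(u),k}\oplus\bigoplus_{k=1}^{\lambda}R'_{\alpha(u'),k}X'_{\alpha(u'),k}.$$
The response is therefore a parity of $N=t(2\lambda+1)$ terms.

Write this parity as an AND/OR formula in the terms and their negations, by repeated halving and the identities
$$y\oplus z=(y\wedge\bar z)\vee(\bar y\wedge z),\qquad\overline{y\oplus z}=(y\wedge z)\vee(\bar y\wedge\bar z).$$
The formula has depth at most $2\lceil\log N\rceil$. Each term occurs fewer than $2N$ times, and it occurs both plain and negated.

Replace every occurrence by new selectors. A $C$-term or its negation becomes one selector. A product becomes a node over two selectors, intended to be AND. A negated product becomes a node over two selectors for the complemented arrays, intended to be OR. Finally, forget all node functions.

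For an instance of size $M$ with $L\le M$, this gives a tree with $O(N^2M^2)$ nodes and depth $O(\log(NM))$. Neither the tree nor the items depend on $\alpha$.

**Lemma 3**

*(i) If $\mathrm{val}=1$, one AND/OR configuration retrieves every possible item.*

*(ii) If two items differ in $(u,u',X,R,X',R',C)$ in some round, their stimuli are incomparable.*

*(iii) Every $q$-valued configuration retrieves a random item with probability at most $(1+\delta^t)/2$, where*
$$\delta=(4N\lceil\log q\rceil+2)^2\,\mathrm{val}+6\gamma.$$

*Proof.* Part (i) follows from the construction.

For (ii), recall that every array occurs together with its complement. If the two items have different $u$, each has a 1 in a post indexed by its own vertex, where the other has 0. The same holds for $u'$. If the vertices agree, a differing bit and its complement give the two required posts.

For (iii), fix a configuration and one of the rounds. At most $2N\lambda$ selectors involve that round's $X$, and their inputs depend only on $u$ and $X$. Their joint output is thus a function $f_u(X)$ with at most $q^{2N\lambda}\le2^{h\lambda}$ values, where $h=2N\lceil\log q\rceil$. The same holds for $X'$. All other selectors of the round depend only on $(e,R,R',C)$.

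The output of the tree is therefore a function of the views $Y_1,\dots,Y_t$. By independence,
$$\mathbb E[(-1)^{b_1\oplus\dots\oplus b_t}\mid Y_1,\dots,Y_t]=\prod_{r=1}^t\mathbb E[(-1)^{b_r}\mid Y_r].$$
By Lemma 2, the expected absolute value of this product is at most $\delta^t$. $\square$

### A.3 Proof of Theorem 1

Take an instance from Fact 1 with $c=7$. We may assume that $M$ is large. Set
$$\lambda=\lceil2\log L\rceil+20,\qquad t=\lceil(3/\varepsilon)\log M\rceil,\qquad m=2^t.$$
Then $m$ is polynomial in $M$, $\gamma\le1/32$ and $N=O(\log^2M)$. The tree has depth $O(\log m)$ and $n\le M^3\le m^\varepsilon$ nodes.

Draw $m$ independent items. The probability that two of them have the same $X$ in every round is at most $m^22^{-\lambda Lt}\le m^{-18}$. In that event, output a fixed performable instance, namely a sufficiently large balanced AND tree with its full truth table. Otherwise the stimuli are pairwise incomparable by Lemma 3(ii), so the items form a monotonic task. If $\mathrm{val}=1$, the output is performable in either case.

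Suppose $\mathrm{val}\le(\log M)^{-7}$. We need only consider $q\le\sqrt m$, since for larger $q$ the required score exceeds $m$. For all these $q$,
$$\delta\le O(\log^6M)\cdot(\log M)^{-7}+3/16\le1/2.$$
A fixed configuration thus retrieves at most $(m+1)/2$ of the sampled items in expectation.

Put $\Delta_q=q\sqrt{nm\ln m}$. By Hoeffding's inequality, it retrieves more than $(m+1)/2+\Delta_q$ items with probability at most $m^{-2nq^2}$. There are at most $q^{nq^2}\le m^{nq^2/2}$ configurations with $q$ values. A union bound over them and over $q$ gives failure probability at most
$$\sum_{q\ge2}m^{-3nq^2/2}=o(1).$$
Finally, $1/2+\Delta_q\le q\,m^{1/2+\varepsilon}$ because $n\le m^\varepsilon$ and $m$ is large. $\square$

### A.4 Proof of Theorem 3

Use Fact 2, with $t=1$ and $\lambda=\lceil2\log L+4\log(6/\varepsilon)\rceil$, where we may assume $\varepsilon<1/2$. Then $6\gamma\le\varepsilon$ and $N=O(k+\log(1/\varepsilon))$. For a large enough constant $k$, the condition $\mathrm{val}\le\theta^k$ implies $\delta\le2\varepsilon$.

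(a) Use one item for every outcome of the round. There are $\Theta(|E|)$ outcomes. Since the maps are total and there are no parallel edges, $(u,u',X,R,X',R',C)$ determines the outcome. The claim follows from Lemma 3.

(b) Use one item for each value of $(X,R,X',R',b)$. For every map $\pi:[L]\to[L]$, let $C^\pi$ be the array $C$ computed with $\pi$. The stimulus consists of a 0, all bits of $X,R,X',R'$ and of every $C^\pi$, and the complements of those bits. The numbers of items and stimulus bits are constant, and the stimuli are pairwise incomparable.

For each edge $e=(u,u')$, build one copy of the parity formula, with its own output and with response $b$. Each selector now reads the $L$ posts of its array directly, using $C^{\pi_e}$ for $C$. Corresponding selectors for $X$ and its complement are shared by all edges at $u$. Those for $X'$ are shared by all edges at $u'$. The fan-in is 2 and the depth is constant.

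A satisfying labeling gives an AND/OR configuration as before. In any $q$-valued configuration, the shared selectors define functions $f_u,f_{u'}$ with at most $q^{2N\lambda}$ values. A uniform output and a uniform item together form a round, and the value of that output is a function of the view. By Lemma 2, the fraction of correct response bits is at most $(1+\delta)/2\le1/2+\varepsilon$ when $\mathrm{val}\le\theta^k$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Boolean Edges

Discard all posts that have no path to the output. For a setting $\xi$ of the remaining input posts, let $\mu(\xi)$ be the sum of $(-1)^{\rho(x)}$ over the items with that setting. These items share a response because the task is performable. Hence $\sum_\xi\mu(\xi)^2\ge m$.

For a uniform bit vector $a$, the sum $Z(a)=\sum_\xi\mu(\xi)(-1)^{\langle a,\xi\rangle}$ satisfies $\mathbb EZ^2=\sum_\xi\mu(\xi)^2\ge m$. When some bits of $a$ are fixed, the conditional expectation of $Z^2$ is easy to compute: group the items by their unfixed coordinates and add the squares of the signed group sums. Fixing the bits one at a time gives an $a$ with $|Z(a)|\ge\sqrt m$. This parity or its negation retrieves at least $m/2+\sqrt m/2$ items.

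To compute the parity, keep one outgoing edge from each non-output node and from each input post with $a_i=1$. Let every node add its kept incoming edges modulo 2. This proves (a).

### B.2 Wider Edges

If $q<16n$, the first bound of (b) follows from (a) and the second is trivial. Otherwise put $p=\lfloor q/(16n)\rfloor\ge q/(32n)$.

Each node $v$ computes four quantities:

- a *code* $c_v$ with at most $2p$ values,
- an *index* $j_v\in[2n]$,
- a *sign* $\chi_v=\pm1$, and
- a *guess* $g_v\in\{0,1\}$.

Together they take at most $16np\le q$ values. The output node emits only its guess. The bit of an input post serves as its code, index and guess, and its sign is $+1$. Below, $a$ and $b$ denote the two predecessors of $v$. All random tables are independent.

**Codes.** The *pattern* $x_v$ is the restriction of $x$ to the input posts under $v$. A pattern of a node is *heavy* if more than $m/p$ items have it, and is *light* otherwise. Both patterns of an input post count as heavy. A node has fewer than $p$ heavy patterns, and if $x_v$ is heavy then so are $x_a$ and $x_b$.

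If $x_v$ is heavy, let $c_v$ name it. Otherwise let $c_v=H_v(c_a,c_b)$, where $H_v$ is a uniformly random table into $p$ further symbols. The node can tell from $c_a,c_b$ which case applies. For $x_v\ne y_v$,
$$\Pr[c_v(x)=c_v(y)]\le\operatorname{depth}(v)/p\le n/p.\tag{1}$$
Indeed, if either pattern is heavy, the codes differ. Otherwise the patterns differ at some predecessor. Induction bounds the probability of a collision there, and $H_v$ adds at most $1/p$.

**Signs.** Choose uniformly random tables $G_v$ into $[2n]$ and $\tau_v$ into $\{\pm1\}$. Set
$$j_v=G_v(j_a,j_b),\qquad\chi_v=\chi_a\,\chi_b\,\tau_v(j_a,j_b).$$

**Lemma 4** *For every real function $\mu$ on the patterns of a node $v$, the sum $Z=\sum_\xi\mu(\xi)\chi_v(\xi)$ satisfies $\mathbb E|Z|\ge\|\mu\|_2/3$.*

*Proof.* Regard $\mu$ as an array with one index for each input post under $v$. Process the nodes of this subtree from the bottom up. At a node $w$, let $j$ range over the pairs of indices of its predecessors, and let $\mu_j$ be the corresponding slice of the current array. Replace this pair of indices by a single index, with slices
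$$\mu'_k=\sum_{j:\,G_w(j)=k}\tau_w(j)\,\mu_j.$$
At $v$ itself, use a table with only one value in place of $G_v$. The final array is the number $Z$.

If the table used at a step has $K$ possible values, then
$$\|\mu'\|_2^2=\|\mu\|_2^2+2\sum_{j<j'}\mathbf 1[G_w(j)=G_w(j')]\,\tau_w(j)\tau_w(j')\,\langle\mu_j,\mu_{j'}\rangle.$$
Given the earlier steps, the last term has mean zero and second moment
$$\frac4K\sum_{j<j'}\langle\mu_j,\mu_{j'}\rangle^2\le\frac2K\|\mu\|_2^4.$$
We have $K=2n$ at every step except the last, where $K=1$. So, in terms of the original array,
$$\mathbb EZ^2=\|\mu\|_2^2,\qquad\mathbb EZ^4\le3(1+1/n)^n\|\mu\|_2^4\le9\|\mu\|_2^4.$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\|\mu\|_2/3$. $\square$

**Guesses.** Let $F^*$ be an AND/OR configuration that performs the task. It is used only in the analysis. Working down from the output, we give each post $v$ a set $T_v$ of items with two properties:

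- under $F^*$, the post $v$ emits $\rho(x)$ on every $x\in T_v$;
- in our configuration, the network's answer on every $x\in T_v$ is $g_v(x)$.

The output receives the whole task. At a node $v$, group the items of $T_v$ with heavy $x_a$ according to $x_a$. Among the others, group those with heavy $x_b$ according to $x_b$. The node can recognize each group from $c_a,c_b$.

If all items of a group have the same response, let $g_v$ be that response. Suppose instead that a group formed according to $x_a$ contains both responses. Under $F^*$, the value of $a$ is constant on this group and the value of $v$ is not. Since $v$ is AND or OR, it copies $b$ there. Put the group into $T_b$ and let $g_v=g_b$ on it. Treat groups formed according to $x_b$ symmetrically. Both properties are preserved.

Let $S_v$ consist of the remaining items of $T_v$, for which both $x_a$ and $x_b$ are light. The sets $S_v$ are disjoint and do not depend on the random tables. An item in none of them ends in a group with constant response or at an input post, so it is retrieved.

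Split $S_v$ into *buckets* according to $(c_a,c_b)$. On each bucket $B$, let $(-1)^{g_v}$ be $\chi_v$ or $-\chi_v$, whichever retrieves more items. The number of right answers minus the number of wrong answers on $B$ is then
$$\Big|\sum_{x\in B}(-1)^{\rho(x)}\chi_v(x)\Big|.\tag{2}$$
Unspecified table entries are arbitrary. The construction takes polynomial time.

**Analysis.** For $x\in S_v$, let $\kappa(x)$ count the items $y$ in its bucket with $y_v\ne x_v$. At most $m/p$ items share $x_a$, and at most $m/p$ share $x_b$. Each such $y$ with $y_v\ne x_v$ enters the bucket with probability at most $n/p$, by (1). Any other item must collide with $x$ at both $a$ and $b$. These two events are independent because the subtrees are disjoint. Hence
$$\mathbb E\,\kappa(x)\le\frac{2mn}{p^2}+\frac{mn^2}{p^2}\le\beta:=\frac{3mn^2}{p^2}=O\!\left(\frac{n^4m}{q^2}\right).$$

Items of $T_v$ with the same pattern at $v$ have the same response and the same sign. So $x$ is retrieved whenever $\kappa(x)=0$, and the expected fraction of items missed is at most $\beta$. This is the second bound of (b).

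For the first bound, fix the code tables. Given a bucket $B$, let $\mu_B(\xi)$ be the sum of $(-1)^{\rho(x)}$ over the items $x\in B$ with $x_v=\xi$. There is no cancellation, so $\|\mu_B\|_1=|B|$. For every $x\in B$, the support of $\mu_B$ has size at most $1+\kappa(x)$. Cauchy–Schwarz gives
$$\|\mu_B\|_2\ge\sum_{x\in B}(1+\kappa(x))^{-1/2}.$$
By Lemma 4, the expectation of (2) is at least a third of this.

Sum over all buckets, average over the code tables using Jensen's inequality, and add the items that are always retrieved. The expected excess of right answers over wrong ones is at least
$$\frac{m}{3\sqrt{1+\beta}}=\Omega\!\left(\min\left\{m,\ \frac{q\sqrt m}{n^2}\right\}\right).\qquad\square$$

## Appendix C. Proof of Theorem 4

To load $q$ chosen items, process the nodes in topological order. Each node sees at most $q$ different input tuples on these items. A non-output node gives those tuples distinct values, and an output node emits the required response. By induction, on these items the value of each post determines its value under a fixed configuration that performs the task. The input tuple of an output therefore determines its response, and the rule is consistent.

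For hardness we use two facts. A hypergraph is *$c$-colorable* if some coloring of its vertices with $c$ colors leaves no hyperedge monochromatic.

**Fact 3** [DRS05] *It is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not 3-colorable.*

**Fact 4** [GL18] *Fix $k,c\ge2$. Given a $2k$-uniform hypergraph, it is NP-hard to distinguish the case in which some $k$-coloring puts all $k$ colors in every hyperedge from the case in which the hypergraph is not $c$-colorable.*

(a) Number the items $0,\dots,m-1$. For $1\le j<m$, let the input post $z_j$ be 1 on item $i$ exactly when $i\ge j$. Take a hypergraph from Fact 3, and build one subnetwork for each pair $1\le j<k<m$. In it, each vertex has a node reading $z_j$ and $z_k$. Each hyperedge has two outputs reading the nodes of its three vertices, with responses $z_j$ and $z_k$. The task is monotonic.

Given a 2-coloring, use OR at the vertices of one color and AND at those of the other. Since $z_k\le z_j$, these nodes emit $z_j$ and $z_k$ respectively. Every hyperedge sees both, so OR and AND at its outputs give the responses.

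Conversely, suppose a Boolean configuration retrieves items $i<j<k$. In subnetwork $(j,k)$, the responses of each hyperedge on these items are $00$, $10$ and $11$. Color each vertex by a pair of these items on which its node takes equal values. The outputs of a monochromatic hyperedge could not separate that pair. So the hypergraph is 3-colorable.

(b) Let $k=\lceil\log m\rceil\ge2$, and take a hypergraph from Fact 4 with $c=q^m$. The stimuli are $m$ distinct $k$-bit strings, each followed by a 0. We use selectors of depth 2, in which a single node replaces the balanced tree. Each vertex has a selector on the first $k$ input posts. Each hyperedge has $k$ outputs, each a selector on the outputs of its $2k$ vertex selectors. The response of the $j$th is the $j$th stimulus bit, so the task is monotonic.

If every hyperedge contains all $k$ colors, let each vertex of color $j$ select bit $j$. Let the $j$th output of each hyperedge select a vertex of color $j$. This performs the task.

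Now suppose the hypergraph is not $q^m$-colorable, and take any $q$-valued configuration. Color each vertex by the list of $m$ values that its selector emits. Some hyperedge is monochromatic, so its outputs jointly take at most $q$ values over the whole task. Its $m$ required responses are distinct. At most $q$ items are therefore retrieved. $\square$
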